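# Compression versus accuracy: a worst-case loss of order log² n bits in superfast block elimination with SVD truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balanced recursive block elimination inverts an $n\times n$ Toeplitz-like matrix in nearly linear time, and it has been regarded as numerically safe once all leading blocks are well conditioned. We disprove this for the Morf–Bitmead–Anderson algorithm with generators truncated to the displacement rank by the SVD, under the normwise model of rounding errors. For every large power of two $n$ we construct a positive definite matrix $I+\mathbf f\mathbf f^T$, of displacement rank three and condition number $1+O(1/\log n)$, on which a single small rounding error can be magnified $n^{(1/2-o(1))\log_2 n}$ times. The exponent is optimal within a factor of two. Thus this algorithm needs $\Theta(\log^2 n)$ bits in the worst case, even for inputs that tend to the identity, and iterative refinement applied afterwards does not lower this order.

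**2000 Math. Subject Classification:** 65F05, 65G50, 65F35

**Key Words:** Block Gaussian elimination, Toeplitz-like matrices, Superfast algorithms, Compression of generators, Rounding errors

## 1 Superfast Elimination with No Pivoting

The algorithm of Morf [M80] and Bitmead and Anderson [BA80] (hereafter *MBA*) inverts a Toeplitz-like matrix by recursively inverting its half-size leading block and the Schur complement of that block. It stores all matrices by short displacement generators. Products lengthen the generators, and so they must be compressed. Numerically this is customarily done by truncating an SVD [P93], [P01, Chapter 4].

The classical objection to such algorithms is that a leading block can be ill conditioned [B85]. Pan, Qian and Zheng [PQZ09] propose to remove this obstacle by randomized preconditioning. Their Theorem 6.1 shows that if all leading blocks are well conditioned, then so are all pivot blocks of the recursion. They conclude that recursive elimination is then stable, and in their Section 7 they apply the conclusion to superfast inversion. The same reasoning supports the MBA algorithm in [PZ17].

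Can that theorem be strengthened to a polynomial bound on the rounding errors of the superfast algorithm? With SVD compression it cannot. We construct a matrix of displacement rank three whose leading blocks and Schur complements all have their eigenvalues in $[1,1+2/\log_2 n]$. One error of norm at most $u$, committed in one generator, can change the computed inverse by at least
$$\min\{\,n^{(1/2-o(1))\log_2 n}\,u,\ \sqrt n\,\}$$
(Theorem 6.1). Hence no estimate for the conditioning of the preprocessed matrix, however strong a constant it gives, can by itself justify this algorithm at logarithmic precision.

The effect persists in a neighborhood of this input. It is also triggered with probability $1-o(1)$ by a random error, whatever the other errors are. In that case either the same magnification occurs or some computed matrix has an error of at least $1/\log^{O(1)}n$ (Theorem 6.2).

The cause is the compression. A matrix is recovered from its displacement by summation along the diagonals. Elimination turns an error into low-rank terms for which these sums telescope. Truncation spoils the telescoping and leaves a sum of order $m$ aligned terms, $m$ being the current size. We choose the input so that the resulting error sets off the same process at the next level.

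Quasi-polynomial *upper* bounds on error growth are known for recursive inversion of general matrices [DDH07] and for a block Toeplitz variant of the MBA algorithm [PV21]. Our Theorem 7.1 is a routine bound of this kind. Such bounds can be artifacts of the analysis: for the inverse nonlinear fast Fourier transform on SU(2), Ni and Ying [NY26] have recently replaced one by a polynomial bound. Poor numerical behavior of superfast solvers has long been reported (cf. [B97]), but we know of no earlier superpolynomial *lower* bound for inputs with well conditioned leading blocks. The closest examples are those of Sweet and Brent [SB95] for a quadratic-time pivoting algorithm. They rely on the growth of generators, which does not occur here. For positive definite inputs the quadratic-time generalized Schur algorithm is stable when properly implemented [CS96], [SV97].

Our lower bounds concern Algorithm 2.1 and the error model of Section 2.3. They are asymptotic, and the threshold for $n$ in our proofs is far beyond practical sizes. They do not cover Toeplitz inputs proper, other displacement operators, truncation to more than the displacement rank, or compression-free variants such as [JM10]. Nor do we claim that random multipliers are likely to produce our matrix.

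Section 2 specifies the algorithm and Section 3 the input. Sections 4 and 5 follow an error through one level and through all levels of the recursion. Section 6 contains the lower bounds. Section 7 gives the upper bound and shows that one Newton step inside every recursive call removes the instability.

## 2 Definitions and basic facts

### 2.1 General and Toeplitz-like matrices

All matrices are real, and indices start from zero. We write $\|\cdot\|$ for the 2-norm, $\mathbf e_i$ for the coordinate vectors, $J$ for the reflection matrix, $Z$ for the lower shift matrix, and $A^{(k)}$ for the $k\times k$ leading block of $A$. $L(\mathbf g)$ is the lower triangular Toeplitz matrix with first column $\mathbf g$, so that $\|L(\mathbf g)\|\le\|\mathbf g\|_1$.

Throughout, $n=2^\ell$. The symbol $O(t)$ denotes a scalar, vector or matrix of norm at most an absolute constant times $t$.

For an $m\times m$ matrix $A$ define the *displacements*
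$$\nabla A=A-ZAZ^T,\qquad \nabla' A=A-Z^TAZ=J\,\nabla(JAJ)\,J .$$
The *displacement rank* of $A$ is $\operatorname{rank}\nabla A$. This is the definition of [M80], [BA80], and the rank differs by at most two from the one used in [PQZ09]. We have $\nabla^{-1}D=\sum_{t=0}^{m-1}Z^tD(Z^T)^t$, and therefore
$$\|\nabla A\|\le2\|A\|,\qquad \|\nabla^{-1}D\|\le m\|D\|,\qquad \nabla^{-1}(\mathbf g\mathbf h^T)=L(\mathbf g)L(\mathbf h)^T. \tag{2.1}$$
The last equation, the SVD, and the Cauchy–Schwarz inequality give
$$|(\nabla^{-1}D)_{ik}|\le(\operatorname{rank}D)\,\|D\|\quad\text{for all } i,k. \tag{2.2}$$

For a nonsingular $A$ we have $\operatorname{rank}\nabla'(A^{-1})=\operatorname{rank}\nabla A$ [KKM79]. The operator $\nabla$ commutes with taking leading blocks, and $\nabla'$ commutes with taking trailing blocks. The inverse of a Schur complement is a trailing block of the inverse. Hence passing to a leading block or to its Schur complement does not increase the displacement rank.

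### 2.2 Truncation of the SVD

Let $[D]_d$ be obtained from an SVD of $D$ by keeping the $d$ largest singular values, with ties broken arbitrarily. The *compressions* of $A$ are
$$\mathcal C(A)=\nabla^{-1}[\nabla A]_d,\qquad \mathcal C'(A)=(\nabla')^{-1}[\nabla' A]_d .$$

The derivative of the truncation at a matrix of rank $d$ is well known. We need it with a Lipschitz remainder, which we obtain by the standard resolvent expansion (cf. [K66]).

**Lemma 2.1.** *Let $D$ be symmetric of rank $d$, with $\sigma_d(D)\ge\gamma>0$, and let $Q$ be the orthogonal projector onto its null space. If $\|F_0\|,\|F_1\|\le\delta\le\gamma/4$, then the truncations $[D+F_i]_d$ are unique, and for $F=F_1-F_0$ we have*
$$\big\|\,[D+F_1]_d-[D+F_0]_d-(F-QFQ)\,\big\|\le 12\,(\delta/\gamma)\,\|F\|.$$

*Proof.* The matrix $D+F_i$ has $d$ singular values of at least $3\gamma/4$, and the others are at most $\gamma/4$. This proves uniqueness.

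Write $A^\sharp=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ and $R=(\zeta I-D^\sharp)^{-1}$. On the circle $|\zeta|=\gamma/2$ we have $\|R\|\le2/\gamma$. Integration over this circle gives
$$(D+F_i-[D+F_i]_d)^\sharp=\frac1{2\pi\sqrt{-1}}\oint\zeta\,(\zeta I-D^\sharp-F_i^\sharp)^{-1}d\zeta=\sum_{k\ge0}\frac1{2\pi\sqrt{-1}}\oint\zeta R\,(F_i^\sharp R)^k\,d\zeta .$$
Inside the circle, $R-\zeta^{-1}\operatorname{diag}(Q,Q)$ is holomorphic. So the term with $k=0$ vanishes, and the term with $k=1$ equals $(QF_iQ)^\sharp$. For $k\ge2$ the terms with $i=0$ and $i=1$ differ by at most $k(2\delta/\gamma)^{k-1}\|F\|$. These bounds sum to at most $12(\delta/\gamma)\|F\|$. $\square$

### 2.3 Recursive inversion and its rounding errors

The following algorithm is the balanced process based on [PQZ09, equation (4.5)], with compression.

**Algorithm 2.1.** The input is a matrix $A=\begin{pmatrix}A_{00}&A_{01}\\A_{10}&A_{11}\end{pmatrix}$ of displacement rank at most $d$. Its size is a power of two, and its blocks have equal size.

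1. If $A$ is a scalar, return $1/A$.
2. Apply the algorithm to $A_{00}$ and denote the result by $X$.
3. Compute $S=\mathcal C(A_{11}-A_{10}XA_{01})$.
4. Apply the algorithm to $S$ and denote the result by $Y$.
5. Return
$$\mathcal C'\left(\begin{pmatrix}X&0\\0&0\end{pmatrix}+\begin{pmatrix}-XA_{01}\\I\end{pmatrix}Y\,\big(-A_{10}X,\ I\big)\right).$$

The arguments of $\mathcal C$ and $\mathcal C'$ are formed as generators of length $O(d)$, and the whole computation takes $O(d^2n\log^2n)$ flops [P01, Chapter 5]. In exact arithmetic the compressions change only the representation of a matrix.

**Definition 2.1.** A *$u$-run* is an execution of Algorithm 2.1 with the following errors. The result of step 1 may change by at most $u$. Each truncation $[D]_d$ may be replaced by a matrix $[D+F]_d+F'$ of rank at most $d$, where $\|F\|,\|F'\|\le u$. A run *breaks down* if it divides by zero. The *exact run* has no errors.

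Here $F$ accounts for the errors in forming the long generator, and $F'$ for those in computing and storing the short one. We call $\log_2(1/u)$ the number of bits of the run. A factor polynomial in $n$ between $u$ and the unit roundoff changes this number by only $O(\log n)$.

## 3 A rank-one modification of the identity matrix

In Sections 3–6 we let $d=3$ and assume that $\ell$ exceeds a sufficiently large absolute constant. Define $j_0$ and $m_0=2^{j_0}$ by $\ell^{30}\le m_0<2\ell^{30}$, and write
$$\eta=\ell^{-32},\qquad \Gamma=\prod_{j=j_0}^{\ell-1}\frac{2^j}{400\,\ell^4}=2^{\ell^2/2-O(\ell\log\ell)} . \tag{3.1}$$

For $1\le g<n/8$ and $i=\lfloor\log_2g\rfloor$ put $\rho_g=2^{-i/2}/\ell$ and $\varphi_g=i/\ell$. Let $\mathbf y_\ell\in\mathbb R^n$ have the entry $\rho_g\cos\varphi_g$ in position $8g+2$, the entry $\rho_g\sin\varphi_g$ in position $8g+4$, and zeros elsewhere.

For $4\le j\le\ell$ let $\mathbf y_j$ consist of the first $2^j$ entries of $\mathbf y_\ell$. These vectors are nonnegative and are supported on even positions not divisible by eight. Thus $\mathbf e_0$, $\mathbf y_j$ and $Z\mathbf y_j$ are mutually orthogonal, and
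$$Z^TZ\mathbf y_j=\mathbf y_j,\qquad \nu_j:=\|\mathbf y_j\|^2=(j-3)/\ell^2\in[\ell^{-2},\ell^{-1}].$$

Our input is
$$M=I+\mathbf f\mathbf f^T,\qquad \mathbf f=J\mathbf y_\ell/\sqrt{1-\nu_\ell}. \tag{3.2}$$
It has displacement rank three. Its eigenvalues lie in $[1,1+2/\ell]$, and hence so do those of its leading blocks and Schur complements.

We have $JM^{-1}J=I-\mathbf y_\ell\mathbf y_\ell^T$. The leading blocks of this matrix and their displacements are
$$W_j=I-\mathbf y_j\mathbf y_j^T,\qquad D_j=\nabla W_j=\mathbf e_0\mathbf e_0^T-\mathbf y_j\mathbf y_j^T+Z\mathbf y_j(Z\mathbf y_j)^T .$$
The nonzero eigenvalues of $D_j$ are $1$ and $\pm\nu_j$. The projector onto its null space is
$$Q_j=I-\mathbf e_0\mathbf e_0^T-\nu_j^{-1}\big(\mathbf y_j\mathbf y_j^T+Z\mathbf y_j(Z\mathbf y_j)^T\big). \tag{3.3}$$

We need two estimates for the correlations of these vectors. The first will start the growth of an error and the second will sustain it.

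**Lemma 3.1.** *Let $j_0-1\le j<\ell$, $m=2^j$, and $\mathbf y=\mathbf y_{j+1}$. Obtain $\mathbf a$ from $\mathbf y$ by setting its first $m$ entries to zero, and write*
$$K=L(\mathbf a)L(\mathbf y)^T-L(\mathbf y)L(\mathbf a)^T,\qquad \Lambda=\mathbf y^TZKZ\mathbf y .$$
*Then a) $\|L(\mathbf y)^T\mathbf y\|^2\ge m/(64\ell^4)$ and b) $\Lambda\le-m/(200\ell^5)$.*

*Proof.* For $t\ge0$ write $r(t)=\mathbf y^TZ^t\mathbf y$ and $q(t)=\mathbf y^TZ^t\mathbf a=\mathbf a^TZ^t\mathbf a$. We have $0\le q(t)\le r(t)\le1$, and both vanish unless $t\equiv0,\pm2\pmod 8$.

Put $N=m/8$. The vector $\mathbf a$ involves only the indices $N\le g<2N$, on which $\rho_g$ and $\varphi_g$ are constant. Therefore
$$q(8s)=\ell^{-2}\max\{0,1-s/N\},\qquad q(8s+2)=q(8s-2)\quad\text{for } s\ge1. \tag{3.4}$$

Part a) follows because
$$\|L(\mathbf y)^T\mathbf y\|^2=\sum_{t\ge0}r(t)^2\ge\sum_{s=1}^{N/2}q(8s)^2\ge \frac{N}{8\ell^4}.$$

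For part b), expand $K=\sum_{t\ge0}Z^t(\mathbf a\mathbf y^T-\mathbf y\mathbf a^T)(Z^T)^t$. The term with $t=0$ contributes nothing to $\Lambda$, by parity. Using $Z^TZ\mathbf y=\mathbf y$ in the other terms and shifting the index, we obtain
$$\Lambda=\sum_{t\ge0}\big(q(t+2)r(t)-r(t+2)q(t)\big).$$
Only the values $t\equiv0,-2\pmod8$ contribute, and the term with $t=0$ is at most one. By (3.4), for $s\ge1$ the terms with $t=8s-2$ and $t=8s$ sum to
$$-q(8s)\big(r(8s+2)-r(8s-2)\big)=-q(8s)\sum_{1\le g<2N-s}\rho_g\rho_{g+s}\sin(\varphi_{g+s}-\varphi_g).$$

All these sines are nonnegative. Keep only the terms with $1\le s\le N/2$ and $N-s\le g<N$. For them $q(8s)\ge1/(2\ell^2)$, $\rho_g\rho_{g+s}=\sqrt2/(N\ell^2)$, and $\varphi_{g+s}-\varphi_g=1/\ell$. There are at least $N^2/8$ such terms, and so
$$\Lambda\le1-\frac{\sqrt2\,N\sin(1/\ell)}{16\,\ell^4}\le1-\frac m{100\,\ell^5}\le-\frac m{200\,\ell^5}.\qquad\square$$

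## 4 Propagation of an error through a single level

Let *call $\ell$* be the outermost call of Algorithm 2.1, and let *call $j$* be the call made in step 4 of call $j+1$. In the exact run on $M$, call $j$ returns the trailing block $JW_jJ$ of $M^{-1}$. Hereafter we conjugate these outputs by $J$, which turns $\mathcal C'$ into $\mathcal C$.

Step 5 of call $j+1$ then maps the output $W$ of call $j$ to
$$\mathcal C\big(\operatorname{diag}(0,JXJ)+EW\widetilde E^{\,T}\big),\qquad E=\begin{pmatrix}I\\-JXA_{01}J\end{pmatrix},\quad \widetilde E^{\,T}=(I,\ -JA_{10}XJ). \tag{4.1}$$

Fix $j$ with $j_0\le j<\ell$ and use $m,\mathbf y,\mathbf a,K,\Lambda$ from Lemma 3.1. Write $\mathbf x=\mathbf y-\mathbf a$, $\nu=\nu_{j+1}$, $Q=Q_{j+1}$, and $c=1/(1-\nu_j)\in[1,2]$.

In the exact run on $M$, the matrix $EW_j$ is the first block column of $W_{j+1}$. By this and symmetry, both $E$ and $\widetilde E$ equal
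$$E_j=(I-c\,\mathbf a\mathbf x^T)\begin{pmatrix}I_m\\0\end{pmatrix}.$$
By Lemma 2.1 the derivative of the map (4.1) at $W_j$ is
$$\mathcal L_jT=\nabla^{-1}\,\Pi\,\nabla(E_jTE_j^T),\qquad\text{where }\ \Pi F=F-QFQ .$$

We measure an $m\times m$ error $T$ by the quantities
$$b_j^+(T)=(Z\mathbf y_j)^TT\mathbf y_j,\qquad b_j^-(T)=b_j^+(T^T),\qquad b_j(T)=\max\{|b_j^+(T)|,|b_j^-(T)|\}\le\|T\|.$$

**Theorem 4.1.** *Suppose $\operatorname{rank}\nabla T\le6$, and write $\mu=\|\nabla T\|$ and $b^\pm=b_j^\pm(T)$. Then*
$$\mathcal L_jT=\frac c\nu\big(b^+ZK+b^-(ZK)^T\big)+O(m\mu).$$

*Proof.* Let $\bar T=\operatorname{diag}(T,0)$ have size $2m$. Then
$$E_jTE_j^T=\bar T-c(\mathbf v\mathbf a^T+\mathbf a\mathbf w^T),\qquad \mathbf v=\bar T\mathbf x-c(\mathbf x^T\bar T\mathbf x)\mathbf a,\quad\mathbf w=\bar T^T\mathbf x .$$
By (2.1), $\|T\|$, $\|\mathbf v\|$, $\|\mathbf w\|$ and $|b^\pm|$ are all $O(m\mu)$.

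*The term $\bar T$.* We have
$$\nabla\bar T=\operatorname{diag}(\nabla T,0)-\mathbf e_m\mathbf p^T-\mathbf p'\mathbf e_m^T,$$
where the nonzero entries of $\mathbf p$ and $\mathbf p'$ are entries of $T$. By (2.2), both vectors are $O(\sqrt m\,\mu)$.

The operator $\nabla^{-1}\Pi$ maps the first summand to $O(m\mu)$. Since $Q\mathbf e_m=\mathbf e_m$, it maps $\mathbf e_m\mathbf p^T$ to $Z^mL(\mathbf p-Q\mathbf p)^T$, whose norm is at most $\sqrt{2m}\,\|\mathbf p\|=O(m\mu)$. The third summand is handled by transposition. Hence $\nabla^{-1}\Pi\nabla\bar T=O(m\mu)$.

*The rank-one terms.* Equation (3.3) gives the commutator
$$\Omega:=ZQ-QZ=\nu^{-1}\big(\mathbf y\mathbf y^TZ-Z^2\mathbf y(Z\mathbf y)^T\big)-\mathbf e_1\mathbf e_0^T .$$
We have $\Omega\mathbf a=\mathbf 0$, by parity and because $\mathbf e_0^T\mathbf a=0$. So the vector $\mathbf z=Q\mathbf a=\mathbf a-\nu^{-1}\ell^{-2}\mathbf y$ satisfies $QZ\mathbf a=Z\mathbf z$. Consequently
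$$Q\,\nabla(\mathbf v\mathbf a^T)\,Q=Q\mathbf v\mathbf z^T-QZ\mathbf v(Z\mathbf z)^T=\nabla(Q\mathbf v\mathbf z^T)+\Omega\mathbf v(Z\mathbf z)^T .$$
It follows that
$$\nabla^{-1}\Pi\nabla(\mathbf v\mathbf a^T)=\mathbf v\mathbf a^T-Q\mathbf v\mathbf z^T-\nabla^{-1}\big(\Omega\mathbf v(Z\mathbf z)^T\big),$$
and the first two terms on the right are $O(m\mu)$. Apply the transposed identity to $\mathbf a\mathbf w^T$ and obtain
$$\mathcal L_jT=c\,\nabla^{-1}\big(\Omega\mathbf v(Z\mathbf z)^T+Z\mathbf z(\Omega\mathbf w)^T\big)+O(m\mu). \tag{4.2}$$

*The vectors $\Omega\mathbf v$ and $\Omega\mathbf w$.* The vector $\Omega\mathbf v=\Omega\bar T\mathbf x$ is determined by three scalars:
$$(Z\mathbf y)^T\bar T\mathbf x=b^+,\qquad \mathbf e_0^T\bar T\mathbf x=\mathbf e_0^T(\nabla T)\mathbf y_j=O(\mu),$$
$$\mathbf y^TZ\bar T\mathbf x=\mathbf y_j^TZT\mathbf y_j=b^--\mathbf y_j^T(\nabla T)Z\mathbf y_j=b^-+O(\nu\mu).$$
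In the last line we used $\mathbf e_m^T\mathbf y=0$ and $Z^TZ\mathbf y_j=\mathbf y_j$. The same computation applies to $T^T$, and so
$$\Omega\mathbf v=\nu^{-1}(b^-\mathbf y-b^+Z^2\mathbf y)+O(\mu),\qquad \Omega\mathbf w=\nu^{-1}(b^+\mathbf y-b^-Z^2\mathbf y)+O(\mu).$$

Substitution into (4.2) yields $\mathcal L_jT=(c/\nu)\nabla^{-1}(b^+B+b^-B^T)+O(m\mu)$, where
$$B=Z\mathbf z\mathbf y^T-Z^2\mathbf y(Z\mathbf z)^T=Z(\mathbf a\mathbf y^T-\mathbf y\mathbf a^T)+\nabla(Z\mathbf y\mathbf z^T).$$
Thus $\nabla^{-1}B=ZK+Z\mathbf y\mathbf z^T$. Since $\|Z\mathbf y\mathbf z^T\|\le\nu$, the last term contributes only $O(m\mu)$. $\square$

**Corollary 4.1.** *Under the assumptions of Theorem 4.1 we have*

*a) $\|\nabla\mathcal L_jT\|=O(\|T\|)$,*

*b) $\|\mathcal L_jT\|=O\big(m(b_j(T)+\mu)\big)$,*

*c) $b_{j+1}(\mathcal L_jT)\ge m\,b_j(T)/(200\ell^4)-O(m\mu)$.*

*Proof.* Part a) follows from the definition of $\mathcal L_j$. Part b) follows from the bound $\|K\|\le2\|\mathbf a\|_1\|\mathbf y\|_1\le4m\nu$.

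The matrix $K$ is skew symmetric, and so $b_{j+1}^+(ZK)=\mathbf y^TK\mathbf y=0$, whereas $b_{j+1}^-(ZK)=\Lambda$. Therefore
$$b_{j+1}^\pm(\mathcal L_jT)=(c\Lambda/\nu)\,b^\mp+O(m\mu).$$
Part c) now follows from Lemma 3.1b and the bound $c/\nu\ge\ell$. $\square$

## 5 Propagation of an error through all levels

The *marked error* of a run is the error $F'$ in step 5 of call $j_0$. After it is committed, the only remaining work is step 5 of the calls $j_0+1,\dots,\ell$.

We say that a run *stays near $M$* if it does not break down and if, for $j_0\le j<\ell$, the following three matrices are within $\eta$ of their counterparts in the exact run on $M$: the input of call $j+1$, the matrix $X$ of that call, and the output of call $j$. The input of the run need not be $M$, and nothing is required of its final output.

**Theorem 5.1.** *Let $0<u\le\eta$. Suppose two $u$-runs on the same input stay near $M$ and coincide before the marked error. Let $T_j$ be the difference of their (reflected) outputs of call $j$, and write $b_j=b_j(T_j)$. If $b_{j_0}\ge\ell^{10}u$, then*
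$$b_{j+1}\ge\frac{2^j}{400\,\ell^4}\,b_j\quad\text{and}\quad\|T_j\|\le m_0b_j\qquad\text{for } j_0\le j<\ell .$$
*In particular $\|T_\ell\|\ge b_\ell\ge\ell^{10}\,\Gamma u$.*

*Proof.* Write $\tau_j=\|T_j\|$ and $\mu_j=\|\nabla T_j\|$, and note that $\operatorname{rank}\nabla T_j\le6$.

The matrices $X$, $E$ and $\widetilde E$ in (4.1) are computed from data that precede the marked error. So they are the same in both runs, and $E,\widetilde E=E_j+O(\eta)$. Hence call $j+1$ truncates the matrices $D_{j+1}+F_0$ and $D_{j+1}+F_1$ in the two runs, where
$$F_0,F_1=O(\eta),\qquad F_1-F_0=\nabla(E_jT_jE_j^T)+O(\eta\tau_j+u).$$
Lemma 2.1 with $\gamma=\ell^{-2}$ gives $T_{j+1}=\mathcal L_jT_j+\nabla^{-1}R_j$, where
$$r_j:=\|R_j\|=O(\ell^2\eta\,\tau_j+u)=O(\ell^{-30}\tau_j+u). \tag{5.1}$$
By Corollary 4.1 and (2.1),
$$\mu_{j+1}=O(\tau_j+r_j),\qquad \tau_{j+1}=O\big(2^j(b_j+\mu_j+r_j)\big),\qquad b_{j+1}\ge2^j\Big(\frac{b_j}{200\ell^4}-O(\mu_j+r_j)\Big). \tag{5.2}$$

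We prove by induction that
$$\mu_j+r_j\le\ell^{-5}b_j\qquad\text{for } j_0\le j<\ell. \tag{5.3}$$
Whenever (5.3) holds for an index $j$, the bounds (5.2) imply that
$$b_{j+1}\ge\frac{2^jb_j}{400\ell^4}\ge b_j,\qquad\tau_{j+1}=O(\ell^4b_{j+1}). \tag{5.4}$$
Inequality (5.3) has no hidden constant, and so the constants do not accumulate in the induction.

For $j=j_0$ we have $\mu_j\le2u$ and $\tau_j\le2m_0u$. Then $r_j=O(u)$ by (5.1), and (5.3) follows from $b_{j_0}\ge\ell^{10}u$.

Let $j>j_0$ and assume (5.3) for all smaller indices. Then $u\le\ell^{-10}b_j$ and $\tau_j=O(\ell^4b_j)$, so that $r_j=O(\ell^{-10}b_j)$. If $j=j_0+1$, then $\mu_j=O(m_0u)=O(\ell^{-6}b_j)$. If $j>j_0+1$, then
$$\mu_j=O(\ell^4b_{j-1})=O(\ell^82^{-j}b_j)=O(\ell^{-22}b_j).$$
In both cases (5.3) holds.

The theorem follows from (5.4) and the bound $\tau_{j_0}\le2m_0u\le m_0b_{j_0}$. $\square$

## 6 Lower bounds on the output error

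In this section $\mathbf y=\mathbf y_{j_0}$ and $\nu=\nu_{j_0}$. Define the linear functional $\beta(D)=b_{j_0}^+(\nabla^{-1}D)$ and the rank-one matrix $D_*=\nu^{-1}Z\mathbf y\mathbf y^T$ of norm one. By (2.1) and Lemma 3.1a,
$$|\beta(D)|\le m_0\|D\|,\qquad \beta(D_*)=\nu^{-1}\|L(\mathbf y)^T\mathbf y\|^2\ge\frac{m_0}{128\,\ell^3}. \tag{6.1}$$

**Theorem 6.1.** *Let $n=2^\ell$ be sufficiently large, let $d=3$, and define $\Gamma$ and $M$ by (3.1) and (3.2). For every $u>0$ there is a $u$-run of Algorithm 2.1 on $M$ that commits only one nonzero error and returns a symmetric matrix $\widehat W$ with*
$$\|\widehat W-M^{-1}\|\ge\min\{\Gamma u,\ \sqrt n\}.$$

*Proof.* Let the marked error be $\epsilon(D_*+D_*^T)$ for some $\epsilon\ge0$, and let all other errors vanish. This error has norm $\epsilon=\epsilon\|D_{j_0}\|$. Its range lies in the range of $D_{j_0}$, and so it keeps the rank at most three.

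Let $T_j(\epsilon)$ be the resulting error in the output of call $j$. Since $\mathbf y$ is nonnegative, $\beta(D_*^T)\ge0$. Hence $b_{j_0}\ge\ell^{10}\epsilon$ by (6.1).

Put $\epsilon_1=\min\{u,\eta\}$ and increase $\epsilon$ from zero. Stop as soon as either $\epsilon=\epsilon_1$ or $\|T_k(\epsilon)\|=\eta$ for some $k$ with $j_0\le k<\ell$. By Lemma 2.1 each map $T_j\mapsto T_{j+1}$ is continuous for $\|T_j\|\le2\eta$. So the stopping value exists and is positive, and the corresponding run stays near $M$. Apply Theorem 5.1 to this run and the exact run, with $\epsilon$ in place of $u$.

If $\epsilon=\epsilon_1$, then $b_\ell\ge\Gamma\min\{u,\eta\}\ge\min\{\Gamma u,\sqrt n\}$. Otherwise $b_{\ell-1}\ge b_k\ge\eta/m_0$, and so
$$b_\ell\ge\frac{n\,\eta}{800\,\ell^4m_0}\ge\sqrt n .$$
In both cases $\|T_\ell\|\ge b_\ell\ge\min\{\Gamma u,\sqrt n\}$. The output is symmetric because a unique truncation of a symmetric matrix is symmetric. $\square$

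The error cannot be removed by the usual iterative refinement. It also enters the recursive factorization, and so it matters even where the inverse of the whole input is not formed.

**Corollary 6.1.** *a) If $u\ge2/\Gamma$, then the refinement $\mathbf s\leftarrow\mathbf s+\widehat W(\mathbf b-M\mathbf s)$, with the matrix $\widehat W$ of Theorem 6.1 and with exact residuals, diverges for all initial errors outside a proper subspace.*

*b) The $2n\times2n$ matrix $A=I+\binom{\mathbf f}{\mathbf f}\binom{\mathbf f}{\mathbf f}^T$ has displacement rank at most three and condition number at most $1+4/\ell$. For every $u>0$, some $u$-run on $A$ computes the block $A_{10}A_{00}^{-1}$ of its lower triangular factor, as $A_{10}X$, with an error of at least $\min\{\Gamma u,\sqrt n\}$.*

*Proof.* a) The iteration matrix $I-\widehat WM$ is similar to the symmetric matrix $M^{1/2}(M^{-1}-\widehat W)M^{1/2}$. The eigenvalues of $M$ are at least one, and so the spectral radius is at least $\|M^{-1}-\widehat W\|\ge2$.

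b) We have $A_{00}=M$ and $A_{10}=\mathbf f\mathbf f^T$. Use the run of Theorem 6.1 in step 2. The error in $A_{10}X$ is at least $\|\mathbf y_\ell\|\,\|T_\ell\mathbf y_\ell\|\ge b_\ell$, because $T_\ell$ is symmetric. $\square$

Next we show that neither the input nor the error has to be chosen exactly, and that the other errors cannot be relied upon to cancel the marked one.

**Theorem 6.2.** *Let $n$ be sufficiently large, $d=3$, and $0<u\le\ell^{-33}$. Let $\widetilde M$ have displacement rank at most three and satisfy $\|\widetilde M-M\|\le\ell^{-33}$. In a $u$-run on $\widetilde M$, fix any errors that precede the marked one and cause no breakdown.*

*Write the truncated displacement in step 5 of call $j_0$ as $GH^T$, where $H$ has three orthonormal columns. Let the marked error replace $G$ by $G+\Xi$, where the entries of $\Xi$ are independent and uniform on $[-\delta,\delta]$ for $\delta=u/(2\sqrt{m_0})$.*

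*Then, with a probability of at least $1-300/\ell^2$, every choice of the subsequent errors leads to at least one of the following outcomes:*

*(i) the input or output of some call differs by more than $\ell^{-33}$ from that in the exact run on $\widetilde M$;*

*(ii) the final output differs from $\widetilde M^{-1}$ by at least $\Gamma u$.*

*Proof.* We keep working with reflected matrices, which does not change the distribution of $\Xi$. The marked error is admissible because $\|\Xi H^T\|\le\delta\sqrt{3m_0}\le u$.

Call a value of $\Xi$ *good* if some choice of the subsequent errors avoids both (i) and (ii). We may assume that a good value exists.

In an exact run, the inputs and outputs of the calls are leading blocks, Schur complements of one leading block in another, and their inverses. Since $\|M-I\|\le2/\ell$, these matrices change by $O(\ell^{-33})$ when $M$ is replaced by $\widetilde M$. So a run that avoids (i) stays near $M$.

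For two good values, the corresponding final outputs differ by less than $2\Gamma u$. By Theorem 5.1, their values of $\beta(\Xi H^T)$ then differ by less than $\ell^{10}u$. Thus all good values put $\beta(\Xi H^T)$ in a single interval of length $\ell^{10}u$.

Write $\beta(\Xi H^T)=\operatorname{trace}(C^T\Xi)$. We bound the Frobenius norm of $C$ from below. For a good $\Xi$ we have $\|D_{j_0}-(G+\Xi)H^T\|\le2\eta$. Multiply this difference by $\mathbf y^T$ on the left and by $I-HH^T$ on the right. Since $\mathbf y^TD_{j_0}=-\nu\mathbf y^T$, we obtain
$$\|D_*(I-HH^T)\|\le2\eta/\nu\le2\eta\ell^2 .$$
Now test the functional on the matrix $D_*H$, which has Frobenius norm at most one. By (6.1),
$$\|C\|_F\ge\beta(D_*HH^T)\ge\frac{m_0}{128\ell^3}-2m_0\eta\ell^2\ge\frac{m_0}{200\ell^3}.$$

Every hyperplane section of a unit cube has volume at most $\sqrt2$ [B86]. Hence the density of the random variable $\operatorname{trace}(C^T\Xi)$ is at most
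$$\frac{\sqrt2}{2\delta\|C\|_F}\le\frac{300\,\ell^3}{u\sqrt{m_0}}\le\frac{300}{u\,\ell^{12}}.$$
So $\Xi$ is good with a probability of at most $300/\ell^2$. $\square$

## 7 Upper bounds and Newton's correction

For a matrix $A$ with nonsingular leading blocks write
$$\kappa(A)=\max\{\|A\|,\ \max_k\|(A^{(k)})^{-1}\|\}.$$
The proof of part a) below follows the pattern of [DDH07] and [PV21]. The idea of correcting recursive inversion by Newton's steps, used in part b), is due to Bailey and Ferguson [BF88]. On Newton's steps with compression see [P01, Chapter 6].

**Theorem 7.1.** *There is an absolute constant $C$ with the following properties. Let $n=2^\ell\ge2$, and let $A$ be an $n\times n$ matrix of displacement rank at most $d$ with $\kappa(A)\le\kappa$.*

*a) Write $U=n^{\log_2n+C\log_2(2\kappa)}$. If $u\le1/U$, then no $u$-run on $A$ breaks down, and its output is within $Uu$ of $A^{-1}$.*

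*b) Suppose every nonscalar call, with an input $B$ and a result $W$ of step 5, returns $\mathcal C'(2W-WBW)$, with errors as in Definition 2.1. If $u\le(2\kappa n)^{-C}$, then no $u$-run on $A$ breaks down, and its output is within $4nu$ of $A^{-1}$.*

*Proof.* Suppose an $m\times m$ matrix is within $\epsilon$ of a target whose displacement has rank at most $d$. The displacement to be truncated is within $2\epsilon+u$ of the displacement of the target. Truncation at most doubles this distance, being a best approximation of rank $d$. So the computed compression is within
$$m(4\epsilon+3u) \tag{7.1}$$
of the target.

Let $\chi(B)$ be the largest norm among the Schur complements of $B^{(p)}$ in $B^{(k)}$, for $0\le p<k$, and their inverses. (For $p=0$ the complement is $B^{(k)}$.) This quantity does not increase when we pass to a leading block or a Schur complement. As in [PQZ09, Theorem 6.1], $\chi(A)\le\kappa+\kappa^3$. Put $\omega=\kappa+\kappa^3+1\ge3$.

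a) Write $\epsilon_j=2^{j(j+1)}\omega^{\alpha j}u$ for a large absolute constant $\alpha$. By the choice of $C$ we may assume that $\epsilon_\ell\le Uu/\ell\le1/\ell$.

We claim that a call on a matrix $B$ of size $2^j$, with displacement rank at most $d$ and with $\chi(B)\le\omega-j/\ell$, returns $B^{-1}$ within $\epsilon_j$. This is clear for $j=0$.

For $j>0$ the matrix $X$ has an error of at most $\epsilon_{j-1}$ by induction. By (7.1), the computed matrix $S$ is within $\delta=2^j\omega^{O(1)}\epsilon_{j-1}$ of the exact Schur complement. For large $\alpha$ we have $\omega\delta\le1/2$, and so the inverses of its leading blocks change by at most $2\omega^2\delta$. Hence, again for large $\alpha$,
$$\chi(S)\le\chi(B)+\omega^{O(1)}\delta\le\chi(B)+\epsilon_j\le\omega-(j-1)/\ell .$$

The inductive hypothesis applies to $S$. It shows that $Y$ is within $\epsilon_{j-1}+2\omega^2\delta$ of the inverse of the exact Schur complement. The matrix assembled in step 5 is therefore within $\omega^{O(1)}\delta$ of $B^{-1}$. By (7.1) the output error is at most $4^j\omega^{O(1)}\epsilon_{j-1}\le\epsilon_j$. The exponents $O(1)$ do not depend on $\alpha$, and so the claim is proved. Part a) is its case $j=\ell$.

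b) Repeat the induction with the error bound $4nu$ at every level. The result $W$ of step 5 has an error $e\le4n^3\omega^\alpha u$. For large $C$ this bound is at most $1/\ell$ and implies $4\omega e^2\le u$. Since
$$B^{-1}-(2W-WBW)=(B^{-1}-W)B(B^{-1}-W),$$
bound (7.1) shows that the returned matrix has an error of at most $n(4\omega e^2+3u)\le4nu$. $\square$

**Corollary 7.1.** *Fix $\kappa>1$ and let $d=3$. Let $p(n)$ be the least integer $p$ such that every $2^{-p}$-run of Algorithm 2.1, on every $n\times n$ matrix $A$ of displacement rank at most three with $\kappa(A)\le\kappa$, returns $A^{-1}$ within $1/2$. Then, as $n$ grows through the powers of two,*
$$(1/2-o(1))\log_2^2n\ \le\ p(n)\ \le\ (1+o(1))\log_2^2n .$$
*With the correction of Theorem 7.1b, $O(\log n)$ bits suffice.*

*Proof.* We have $\kappa(M)\le1+2/\ell\le\kappa$ for large $n$. Combine Theorems 6.1 and 7.1 with (3.1). $\square$

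**Remark 7.1.** The correction costs two structured products and one compression per call, and so it preserves the order of the flop count. By Corollary 6.1a, refinement applied only after the recursion does not achieve the same effect.
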